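# Tight Bounds Can Force Poor Prices in Decomposition Methods for Network Revenue Management

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper, we show that a decomposition by flight legs may have to choose between a tight upper bound and a good pricing policy. We study separable value function approximations that satisfy the Bellman inequalities and are computed once, at the start of a horizon of $\tau$ time periods. Our main example has two flight legs and linear demand, and its connecting itinerary responds to price $\kappa$ times as strongly as its local ones. When $\kappa$ is large relative to $1+b$ and $\tau$ is large, every concave approximation whose bound exceeds the deterministic linear program by at most $b\ln\tau$ has a greedy policy that loses at least $\tau^{1/2-O((1+b)/\kappa)}$. Thus, no revenue allocation that is as tight as the linear program does much better than the $O(\sqrt\tau)$ loss of fixed prices. The dependence on $b$ has the right order, since a loss of $O(\kappa\ln^2\tau)$ is attainable with $b=O(\kappa)$. A second example, with a flat revenue function, covers nonconcave approximations as well. There, the bound and the policy can each be brought within $O(\ln\tau)$ of optimal, but for a single approximation they differ by a power of $\tau$ whose exponent can be arbitrarily close to $1/2$.

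---

Value function approximations do two jobs in network revenue management. Their marginal values set the prices, and their value at the initial capacities bounds the optimal total expected revenue. It is natural to expect that doing the second job well helps with the first, and much effort has gone into tightening the bounds. Talluri (2009) motivates his study of bounds by the empirical observation that tighter ones tend to come with better controls.

Erdelyi and Topaloglu (2011) report an exception. They give two ways of decomposing a network pricing problem, decomposition by revenue allocation (DRA) and decomposition by leg relaxation (DLR). Both bounds are provably at least as tight as the deterministic linear program. In their experiments, DRA always has the tighter bound, whereas DLR always earns more. One may hope that a better allocation of the revenues, or a better separable approximation altogether, would do both jobs well.

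In this paper, we show that this hope fails on a network with two flight legs, three itineraries and linear demand. On this network, a concave separable approximation can produce a policy with logarithmic loss. However, if the connecting itinerary is sufficiently price sensitive, then every such approximation whose Bellman inequalities certify a bound as tight as the linear program loses nearly $\sqrt\tau$. Keeping the guarantee on the bound therefore rules out a good policy.

The reason is as follows. When both legs have surplus seats, a small discount on the connecting itinerary sells the surplus at almost no cost. A tight bound must reflect this, so its bid prices barely react to a common surplus or shortage. When one leg has a surplus and the other has a shortage, the connecting itinerary is of no help and the local prices must move. A separable approximation cannot tell these situations apart, because each bid price sees only its own leg.

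The literature on separable approximations concentrates on bounds and computation. Adelman (2007) uses the Bellman inequalities to fit affine approximations, and Topaloglu (2009) optimizes time dependent revenue allocations. Kunnumkal and Talluri (2016) and Vossen and Zhang (2015) show that the latter approach gives the tightest separable bound for capacity allocation. Zhang and Lu (2013) and Ke, Zhang and Zheng (2019) develop related methods for pricing. For general dynamic programs, de Farias and Van Roy (2003) bound the loss of a greedy policy by an approximation error, and Li et al. (2026) give certificates based on Bellman residuals. The closest idea to ours appears in Desai, Farias and Moallemi (2012), who relax the Bellman inequalities to obtain better approximations and policies. We are not aware of an earlier lower bound on the loss of all tight separable approximations.

There is also a literature on the asymptotic loss of specific policies. Gallego and van Ryzin (1997) obtain a loss of $O(\sqrt\tau)$ with fixed prices. Atar and Reiman (2012) improve on this by steering the capacities along a Brownian bridge, and Jasin (2014) obtains $O(\ln\tau)$ with linear corrections to the demand rates. Our upper bounds and test policies borrow this feedback idea. Wang and Wang (2022) show that a logarithmic gap to the deterministic bound arises even with one product. Jasin and Kumar (2013) prove limits on booking limits and bid prices taken from the linear program. Our lower bounds differ from theirs in that they hold however the approximation is computed.

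Our contributions are as follows. 1) For the linear demand example, we prove a lower bound on the loss of every concave separable solution to the Bellman inequalities in terms of the tightness of its bound. The result covers DRA and DLR without resolving, along with optimized time dependent allocations. 2) We determine, up to a constant factor for large $\kappa$, how much the bound must be loosened to obtain a polylogarithmic loss. 3) For a second example, we drop concavity and determine the smallest possible gap between the bound and the revenue of one approximation, up to a logarithmic factor. All results are asymptotic in $\tau$, and we do not try to make the constants small.

In Section 1, we describe the examples. In Section 2, we define the approximations and decision rules. In Section 3, we construct a good policy from a loose bound. In Section 4, we give the main lower bound and show that its threshold has the right order. In Section 5, we treat nonconcave approximations. In Section 6, we discuss what remains open. All proofs are in the appendix.

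## 1 Problem Formulation

There are two flight legs, one into a hub and one out of it. Itinerary $i\in\{1,2\}$ uses only leg $i$, whereas itinerary $0$ uses both. The capacity consumptions are $a_1=(1,0)$, $a_2=(0,1)$ and $a_0=\mathbf 1=(1,1)$, and $\ell_j$ is the number of legs in itinerary $j$. The horizon $\tau$ is a multiple of four and the capacities are $c=(\tau/4)\mathbf 1$. We index time by the number of remaining periods, so that $t$ runs from $\tau$ down to $1$. At most one request arrives in each period.

We identify a price with the request probability $1/8+u$ that it induces, where $u\in\mathcal U$. The set $\mathcal U\subseteq[-1/8,1/8]$ is closed, contains $-1/8$, $0$ and $1/8$, and has no gap longer than $1/\tau$. It may be a finite grid or the whole interval. The choice $u=-1/8$ closes an itinerary, and it is mandatory when a required leg is empty. The expected revenue from itinerary $j$ in one period is

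$$R_j(u)=\ell_j\,(1/8+u)+\psi_j(1/8)-\psi_j(u), \tag{1}$$

where $\psi_1(u)=\psi_2(u)=u^2/2$. We consider two choices of $\psi_0$.

* In the **linear problem**, $\psi_0(u)=u^2/(2\kappa)$ with $\kappa\ge1$. At price $p$, the request probability is $1/4-2(p-1)$ for a local itinerary and $1/4-2\kappa(p-2)$ for the connecting one. We set $\alpha=2$.
* In the **flat problem**, $\psi_0(u)=|u|^\alpha/\alpha$ with $\alpha>2$. The revenue function is strictly concave, but its curvature vanishes at $u=0$. We set $\kappa=1$.

In both cases, we let $\beta=\alpha/(\alpha-1)$ and $\sigma=\sum_j\psi_j(1/8)$. The value functions satisfy $V_0=0$ and $V_t=\mathcal TV_{t-1}$, where

$$\mathcal TW(x)=W(x)+\sum_{j:\,a_j\le x}\max_{u\in\mathcal U}\Big\{R_j(u)-(1/8+u)\,[W(x)-W(x-a_j)]\Big\}. \tag{2}$$

The deterministic linear program chooses how many periods to spend at each price, imposing the capacities in expectation. By (1), its objective is at most the number of seats sold plus $\tau\sigma$. The choice $u=0$ attains this value and sells all seats. Hence its optimal value is $z_{LP}=\tau/2+\tau\sigma\ge V_\tau(c)$, and a bid price of one on each leg is an optimal dual solution.

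Throughout, $C$ denotes an absolute constant that may change from line to line, and $C_\alpha$ may also depend on $\alpha$. The phrase "for large $\tau$" refers to a threshold that depends only on $\kappa$, $\alpha$ and the parameter $b$ introduced below.

## 2 Separable Approximations and Decision Rules

A separable approximation has the form $W_t(x)=w^1_t(x_1)+w^2_t(x_2)$ for $x\in\mathbb Z_+^2$ and $t=0,\dots,\tau$. It is *concave* if every $w_t^i$ is concave. It is *certified* if it satisfies the Bellman inequalities

$$W_0(x)\ge0,\qquad e_t(x):=W_t(x)-\mathcal TW_{t-1}(x)\ge0\qquad\forall\,x\in\mathbb Z_+^2,\ t=1,\dots,\tau. \tag{3}$$

Induction then gives $V_\tau(c)\le W_\tau(c)$. We measure the bid prices by their discounts from the dual solution,

$$d_{it}(x_i)=1-[w^i_{t-1}(x_i)-w^i_{t-1}(x_i-1)],\qquad d_{0t}(x)=d_{1t}(x_1)+d_{2t}(x_2). \tag{4}$$

For a concave approximation, $d_{it}$ is nondecreasing.

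A *decision rule* for $W$ is specified by weights $\theta_0$ and $\theta_1=\theta_2$ in $[1,2]$. When the remaining capacities are $X_t$, it prices each available itinerary by

$$U_{jt}\in\operatorname*{argmax}_{u\in\mathcal U}\{\theta_j\,d_{jt}\,u-\psi_j(u)\}, \tag{5}$$

where the discounts are evaluated at $X_t$ and ties are broken arbitrarily. Unit weights give the *greedy rule*, which attains the maxima in $\mathcal TW_{t-1}$. We write $\Pi$ for the total expected revenue of a policy.

To see what this class includes, let $\mathcal U$ be finite and consider the single leg problem

$$v^i_t(x)=v^i_{t-1}(x)+\sum_j\max_{u\in\mathcal U}\Big\{\mu_{ijt}(u)-(1/8+u)\,[v^i_{t-1}(x)-v^i_{t-1}(x-a_{ij})]\Big\}. \tag{6}$$

Here $v^i_0=0$, $a_{ij}$ is component $i$ of $a_j$, and the term for $j$ is $\mu_{ijt}(-1/8)$ when $a_{ij}>x$. A *revenue allocation* is any choice with $\mu_{1jt}+\mu_{2jt}=R_j$. DRA takes an allocation from an optimal dual solution to the linear program and applies the greedy rule to $v^1_t+v^2_t$.

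DLR, computed from the dual solution $(1,1)$, instead uses $\mu_{ijt}(u)=R_j(u)-a_{lj}(1/8+u)$, where $l$ is the other leg. Writing $\vartheta^i_t$ for the resulting solution to (6), the average of its two bounds is

$$W_t(x)=\tfrac12[\vartheta^1_t(x_1)+x_2]+\tfrac12[\vartheta^2_t(x_2)+x_1]. \tag{7}$$

DLR averages opportunity costs only over the legs that an itinerary uses. This is rule (5) for (7) with $\theta_0=1$ and $\theta_1=\theta_2=2$. Adding the marginal values of $\vartheta^1$ and $\vartheta^2$ corresponds to setting all weights to two.

**Proposition 1** *For every revenue allocation, $v^1_t+v^2_t$ is concave and certified. The same is true of (7).*

Erdelyi and Topaloglu (2011, Sections 3 and 4) prove that $W_\tau(c)\le z_{LP}$ for the DRA approximation and for each of the two bounds averaged in (7).

## 3 Good Policies from Loose Bounds

The next proposition shows that separability and concavity alone do not prevent a small loss.

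**Proposition 2** *In both problems, for large $\tau$, there is a concave certified separable approximation whose greedy rule satisfies $z_{LP}-\Pi\le C\ln\tau$. Its bound satisfies $W_\tau(c)\le z_{LP}+C\kappa\ln^2\tau$ in the linear problem and $W_\tau(c)\le z_{LP}+C_\alpha\tau^{(\alpha-2)/(2\alpha-2)}\ln\tau$ in the flat problem.*

The construction gives each leg a discount proportional to its surplus per remaining period, with a cap that is rarely reached. The proposition also gives $z_{LP}-C\ln\tau\le V_\tau(c)\le z_{LP}$. Thus, the certified approximation $x_1+x_2+t\sigma$ has a bound within $C\ln\tau$ of optimal. Each job can be done with logarithmic error if we use a different approximation for each.

## 4 Revenue Loss under Tight Bounds

The next proposition is our main result.

**Proposition 3** *There is an absolute constant $C_0$ with the following property. Consider the linear problem and fix $b\ge0$ and $\kappa>2C_0(1+b)$. For large $\tau$, if a concave certified separable approximation satisfies $W_\tau(c)\le z_{LP}+b\ln\tau$, then each of its decision rules (5) satisfies*

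$$V_\tau(c)-\Pi\ \ge\ \tau^{\,1/2-C_0(1+b)/\kappa}.$$

With $b=0$, this applies to DLR as described in Section 2 and to DRA with any optimal dual solution. It also applies to the time dependent revenue allocation with the tightest bound, and to every other allocation that is as tight as the linear program. This includes allocations chosen with full knowledge of how their policies perform. As $\kappa$ grows, the exponent approaches the value $1/2$ that fixed prices already guarantee.

Proposition 3 gives no information once $b$ is a sufficiently large multiple of $\kappa$. The next proposition shows that its conclusion actually fails there.

**Proposition 4** *In the linear problem, for large $\tau$, there is a concave certified separable approximation with $W_\tau(c)\le z_{LP}+C\kappa\ln\tau$ whose greedy rule satisfies $z_{LP}-\Pi\le C\kappa\ln^2\tau$.*

This approximation first raises the prices to build a surplus on both legs. It then sells the surplus gradually and corrects an imbalance by discounting one leg more than the other. Table 1 collects the results. For large $\kappa$, the excess over the linear program that is needed for a polylogarithmic loss has order exactly $\kappa\ln\tau$.

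| Allowed value of $W_\tau(c)-z_{LP}$ | Smallest attainable $V_\tau(c)-\Pi$ |
|---|---|
| $b\ln\tau$, with $1+b<\kappa/(2C_0)$ | at least $\tau^{1/2-C_0(1+b)/\kappa}$ |
| $C\kappa\ln\tau$ | at most $C\kappa\ln^2\tau$ |
| $C\kappa\ln^2\tau$ | at most $C\ln\tau$ |

Table 1: Concave certified separable approximations in the linear problem, for large $\tau$.

## 5 Approximations without Concavity

Revenue allocations always give concave approximations, but other solutions to (3) need not be concave. In the flat problem, the conflict persists for all of them.

**Proposition 5** *In the flat problem, for large $\tau$, every certified separable approximation and each of its decision rules (5) satisfy*

$$W_\tau(c)-\Pi\ \ge\ \tau^{(\alpha-2)/(2\alpha-2)}/C_\alpha .$$

The left side is the error of the bound plus the loss of the policy. By Section 3, either term alone can be made $O(\ln\tau)$. The exponent for their sum is $1/3$ when $\alpha=4$, and it approaches $1/2$ as $\alpha$ grows. Proposition 2 shows that the lower bound is attained up to a factor of order $\ln\tau$.

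## 6 Conclusions

We gave two examples in which no separable approximation in a broad class does both of its jobs well. On these examples, using one approximation for the bound and another for the prices is far better than using the same one for both. The constants in our proofs are large, so the results do not predict performance on any particular test problem. They also do not cover approximations that are recomputed during the horizon, or rules that magnify the discounts by a factor that grows with $\tau$. We leave open whether Proposition 3 needs concavity.

## Appendix: Omitted Proofs

We assume throughout that $\tau$ is large. Norms are Euclidean, and $\mathbb E_t$ conditions on the history up to and including the pricing decision in period $t$. We write $\langle z\rangle$ for the projection of $z$ onto $[-1/8,1/8]$, and we let $\kappa_0=\kappa$ and $\kappa_1=\kappa_2=1$.

By strict concavity, a maximizer in (5) is within $1/\tau$ of the maximizer over $[-1/8,1/8]$. When $\psi_j$ is quadratic, the latter is $\langle\theta_j\kappa_jd_{jt}\rangle$. We call a period *regular* if $|U_{jt}|\le1/16$ for all $j$. In a regular period of a decision rule, both legs have seats and all three maximizers over the interval are interior.

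Let $\Phi_j(d)=\max_{u\in\mathcal U}\{ud-\psi_j(u)\}$, so that $\Phi_1(d)=\Phi_2(d)\le d^2/2$ and $\Phi_0(d)\le\kappa|d|^\beta/\beta$. For any policy started at $X_\tau=x$, (1) gives

$$x_1+x_2+\tau\sigma-\Pi=\mathbb E L,\qquad L:=\sum_t\sum_j\psi_j(U_{jt})+X_{1,0}+X_{2,0}. \tag{8}$$

For an available itinerary, let $g_{jt}=\Phi_j(d_{jt})-U_{jt}d_{jt}+\psi_j(U_{jt})\ge0$, and let $g_{jt}=0$ otherwise. Telescoping $W_t(X_t)$ gives the standard identity

$$W_\tau(x)-\Pi=\mathbb E\Big\{W_0(X_0)+\sum_te_t(X_t)+\sum_t\sum_jg_{jt}\Big\}. \tag{9}$$

Finally, for $x\ge\mathbf 1$, (2) and (4) give

$$e_t(x)=W_t(x)-W_{t-1}(x)-\sigma-\tfrac14(d_{1t}+d_{2t})-\sum_j\Phi_j(d_{jt}). \tag{10}$$

**Proof of Proposition 1** The condition $e_t(x)\ge0$ consists of one linear inequality for each feasible decision. A feasible network decision is feasible in both single leg problems. Substituting it in (6) and adding over the legs gives the required inequality for $v_t^1+v_t^2$. The same substitution works for $\vartheta_t^i(x_i)+x_l$, since the expected decrease in $x_l$ is $\sum_ja_{lj}(1/8+u_j)$. Averaging preserves these inequalities, and the terminal values are nonnegative.

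Concavity follows from the usual induction. Let

$$\varphi_t(z)=\sum_{j:\,a_{ij}=1}\max_{u\in\mathcal U}\{\mu_{ijt}(u)-\mu_{ijt}(-1/8)-(1/8+u)z\}.$$

This function is nonnegative and nonincreasing, and $z+\varphi_t(z)$ is nondecreasing. The differences $\Delta_t(x)=v^i_t(x)-v^i_t(x-1)$ satisfy

$$\Delta_t(x)=\Delta_{t-1}(x)+\varphi_t(\Delta_{t-1}(x))-\varphi_t(\Delta_{t-1}(x-1)),$$

where the last term is omitted for $x=1$. Hence $\Delta_t$ is nonincreasing whenever $\Delta_{t-1}$ is. □

We use two lemmas for the constructions. The first shows when a policy tracks a target path.

**Lemma 1** *Let $\rho_0=0$, $\rho_t-\rho_{t-1}\in[0,1]$ and $10^6\ln\tau\le t_0<\tau$. Consider a policy started at $X_\tau=\rho_\tau\mathbf 1$, and let $y_t=X_t-\rho_t\mathbf 1$ and*

$$D_t=\frac{y_t}{t}\cdot\mathbb E_t\{y_t-y_{t-1}\}=\frac{y_t}{t}\cdot\Big[(U_{1t},U_{2t})+\big(U_{0t}+\tfrac14-\rho_t+\rho_{t-1}\big)\mathbf 1\Big]. \tag{11}$$

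*Let $t^*$ be the first period reached in which $t\le t_0$ or $\|y_t\|>4\sqrt{t\ln\tau}$. Suppose that*

$$D_t\ge9\|y_t\|^2/t^2-1/t\qquad\text{whenever }t>t^*. \tag{12}$$

*Then $\mathbb P\{t^*>t_0\}\le\tau^{-2}$, $\ \mathbb E\sum_{t>t^*}D_t\le5\ln\tau$ and $\mathbb EL\le\mathbb E\sum_{t>t^*}\sum_j\psi_j(U_{jt})+Ct_0$.*

**Proof** Let $S_t=\|y_t\|^2/(t+1)$. Since $\|y_{t-1}-y_t\|\le2$, we have

$$S_{t-1}-S_t\le\|y_t\|^2/t^2+4/t+2y_t\cdot(y_{t-1}-y_t)/t.$$

The last term has conditional mean $-2D_t$ and absolute value at most $4\|y_t\|/t$. For $t>t^*$, Hoeffding's lemma and (12) give

$$\mathbb E_t\exp(S_{t-1}-S_t+D_t)\le\exp(9\|y_t\|^2/t^2+4/t-D_t)\le e^{5/t}.$$

As $S_\tau=0$ and $\sum_{t>t^*}1/t\le\ln\tau$, optional stopping yields $\mathbb E\exp(S_{t^*}+\sum_{t>t^*}D_t)\le\tau^5$. Jensen's inequality gives the second claim.

By (12), $\sum_{t>t^*}D_t\ge-\ln\tau$, so that $\mathbb Ee^{S_{t^*}}\le\tau^6$. If $t^*>t_0$, then $S_{t^*}\ge8\ln\tau$, and Markov's inequality gives the first claim. Lastly, $X_{it^*}\le\rho_{t^*}+\|y_{t^*+1}\|+2\le2t^*$. The part of $L$ incurred from period $t^*$ on is therefore at most $Ct^*$, and $\mathbb Et^*\le t_0+1$. □

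**Lemma 2** *Let $F_1\ge\dots\ge F_{\tau+1}\ge0$ be convex functions on $\mathbb R$. Let $\nu$, $K_t$ and $q_t$ be numbers with $p_t:=q_t-q_{t-1}\in[0,1]$, and set*

$$w^i_t(x)=(1+\nu)x+t\sigma/2+K_t-F_{t+1}(x-q_t). \tag{13}$$

*This approximation is concave, and $d_{it}=h_t(x_i)-\nu$, where $h_t(x)=F_t(x-q_{t-1})-F_t(x-q_{t-1}-1)$. It is certified if $w^i_0\ge0$ on $\mathbb Z_+$ and, for all $t\ge1$ and $x\in\mathbb Z_+^2$,*

$$2(K_t-K_{t-1})+p_t[h_t(x_1)+h_t(x_2)]\ge\tfrac14(d_{1t}+d_{2t})+\sum_j\Phi_j(d_{jt}). \tag{14}$$

**Proof** The first two claims are immediate. Since $F_{t+1}\le F_t$ and $F_t$ is convex, $F_{t+1}(x-q_t)\le F_t(x-q_{t-1})-p_th_t(x)$. Thus, (14) makes the right side of (10) nonnegative. If some $x_i=0$, we define the discounts by extending (13) to $-1$. Each maximum in (2) is nonnegative, so removing the unavailable itineraries only increases $e_t(x)$. □

**Proof of Proposition 2** Let $\eta_t=\min\{1,40\sqrt{\ln\tau/t}\}$. Define $F_t$ by letting $F_t(0)=0$ and letting $F_t'(z)$ be the projection of $9z/t$ onto $[-\eta_t,\eta_t]$. In (13), take $\nu=0$, $q_t=(t-1)/4$ and $K_t=1+2\kappa\sum_{s=1}^t\eta_s^\beta$.

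We have $p_t=1/4$ and $|d_{it}|\le\eta_t$, so that $\sum_j\Phi_j(d_{jt})\le3\kappa\eta_t^\beta$ and (14) holds. Also, $w^i_0(x)=x+1-F_1(x+1/4)\ge0$. The approximation is thus certified, and

$$W_\tau(c)-z_{LP}\le2K_\tau\le C\kappa(\ln\tau)^{\beta/2}\sum_{t=1}^\tau t^{-\beta/2}.$$

This gives both stated bounds, because $1-\beta/2=(\alpha-2)/(2\alpha-2)$.

We apply Lemma 1 to the greedy rule with $\rho_t=t/4$ and $t_0=10^6\ln\tau$. Let $t>t^*$. Then $\|y_t\|\le t/250$, so both legs have seats. Moreover, $|y_{it}|+1/2\le t\eta_t/9$, so that

$$d_{it}=F_t(y_{it}+1/2)-F_t(y_{it}-1/2)=9y_{it}/t.$$

By (11), $9D_t=\sum_jU_{jt}d_{jt}$. Since $0\in\mathcal U$, we have $U_{jt}d_{jt}\ge\psi_j(U_{jt})\ge0$. For a local itinerary, $|U_{it}-d_{it}|\le1/\tau$, so that $U_{it}d_{it}\ge d_{it}^2-1/\tau$. Hence (12) holds and $\sum_j\psi_j(U_{jt})\le9D_t$. Lemma 1 and (8) complete the proof. □

For Proposition 3, we fix an approximation that satisfies its assumptions and let $B=(1+b)\ln\tau$. We express the discounts in terms of the surplus by writing

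$$\delta_{it}(y)=d_{it}(\lfloor t/4+y\rfloor),\qquad\delta_{0t}=\delta_{1t}+\delta_{2t},\qquad\Omega_t(r)=\max\{0,\ \delta_{0t}(r),\ -\delta_{0t}(-r)\}.$$

The next lemma shows that a tight bound limits the reaction to a common surplus or shortage.

**Lemma 3** *Let $n$ be an integer with $\sqrt\tau\le n\le\tau/2$, and let $6\sqrt{n\ln\tau}\le r\le n/\ln\tau$. Then*

$$\sum_{n<t\le2n}\min\{\Omega_t(r),1\}\le C\big(\sqrt{nB/\kappa}+r/\kappa\big), \tag{15}$$

$$\sum_{n<t\le2n}\min\{|\delta_{it}(0)|,1\}\le C\sqrt{nB},\qquad i=1,2. \tag{16}$$

**Proof** Let $\bar r=\lceil2r\rceil$. We use two test policies, started at $c\pm\bar r\mathbf 1$, with targets $\rho_t=t/4\pm\bar r\min\{t,n\}/n$ and $t_0=10^6\ln\tau$. While $t>t^*$, they choose $U_{0t}$ and $U_{it}$ as the points of $\mathcal U$ nearest to $\rho_t-\rho_{t-1}-1/4$ and $9y_{it}/t$, respectively. Afterwards, they close all itineraries.

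For $t>t^*$, we have $\rho_t\ge t/5$ and $\|y_t\|\le t/250$. These decisions are therefore feasible, and (12) follows from (11). Lemma 1 and (12) give $\mathbb E\sum_{t>t^*}\|y_t\|^2/t^2\le\ln\tau$. Each test policy thus has $\mathbb EL\le C(\ln\tau+r^2/(\kappa n))$.

By concavity,

$$W_\tau(c+\bar r\mathbf 1)+W_\tau(c-\bar r\mathbf 1)\le2W_\tau(c)\le2z_{LP}+2b\ln\tau.$$

We sum each of (8) and (9) over the two policies. Since all terms on their right sides are nonnegative, each policy satisfies

$$\mathbb E\sum_t\sum_j[g_{jt}+\psi_j(U_{jt})]\le C\big(B+r^2/(\kappa n)\big).$$

For an available itinerary, let $u^*=\langle\kappa_jd_{jt}\rangle$. The maximum of $ud_{jt}-\psi_j(u)$ over the interval is attained at $u^*$. It exceeds the value at $U_{jt}$ by at least $(U_{jt}-u^*)^2/(2\kappa_j)$. It exceeds $\Phi_j(d_{jt})$ by at most $\tau^{-2}$, because $u^*$ is either a stationary point or an element of $\mathcal U$. Hence

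$$\langle\kappa_jd_{jt}\rangle^2\le4\kappa_j\,[g_{jt}+\psi_j(U_{jt})+\tau^{-2}].$$

With probability at least $1/2$, a test policy has $\|y_t\|\le r$ for all $n<t\le2n$. On this event, both legs have seats. Both surpluses $X_{it}-t/4$ are at least $r$ under the first policy and at most $-r$ under the second. The discounts are nondecreasing, so the last two displays give

$$\sum_{n<t\le2n}\langle\kappa\Omega_t(r)\rangle^2\le C(\kappa B+r^2/n),\qquad\sum_{n<t\le2n}\langle\delta_{it}(0)\rangle^2\le C\big(B+r^2/(\kappa n)\big).$$

The second inequality with $r=6\sqrt{n\ln\tau}$ gives (16) by the Cauchy–Schwarz inequality. For (15), we use $\min\{\Omega,1\}\le\langle\kappa\Omega\rangle/\kappa+64\langle\kappa\Omega\rangle^2$. The Cauchy–Schwarz inequality handles the sum of the first terms. For the second terms, we note that $\kappa B\le\sqrt{nB/\kappa}$ and $r^2/n\le r/\kappa$ for large $\tau$. □

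**Proof of Proposition 3** We exhibit an event on which an imbalance between the legs arises and is never removed. An absolute constant $C_1\ge1$ appears in (20) below, and we set

$$\epsilon=2C_1/\kappa,\qquad H=48C_1\sqrt{\tau B/\kappa},\qquad J=\tau^{1/2-3\epsilon}.$$

By taking $C_0$ large, we ensure that $\epsilon\le1/20$ and $H\le\sqrt{\tau B}$. The constants leading to (20) use only these two inequalities, so the definition is not circular. Let $n_l=\lceil\tau/2^l\rceil$, and let $N$ be the last term of this sequence that is at least $\tau^{1/2+\epsilon}$. Then $N\le2\tau^{1/2+\epsilon}$. We write $Y_t=X_t-(t/4)\mathbf 1$ and $f=(1,-1)$.

*Step 1. The local prices react weakly.* For $t>N$, let $\bar\delta_t=[\delta_{1t}(0)-\delta_{2t}(0)]/2$ and $m_t=\langle\theta_1\bar\delta_t\rangle$. These numbers are deterministic. Summing (16) over the values $n_l$ gives $\sum_{N<s\le t}|m_s|\le C\sqrt{tB}$. Exchanging the legs reverses the sign of $m_t$, so we may assume that $\sum_{t>N}m_t\le0$.

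By monotonicity, $|\delta_{0t}(0)|\le\Omega_t(r)$. Consequently,

$$\delta_{1t}(r)\le\Omega_t(r)-\delta_{2t}(0)\le\bar\delta_t+\tfrac32\Omega_t(r),\qquad-\delta_{2t}(-r)\le\Omega_t(r)+\delta_{1t}(0)\le\bar\delta_t+\tfrac32\Omega_t(r).$$

The map $d\mapsto\langle\theta_1d\rangle$ is odd, nondecreasing, 2-Lipschitz and bounded by $1/8$. Let $\omega_t(r)=3\min\{\Omega_t(r),1\}+1/\tau$. Whenever both legs have seats, we obtain

$$Y_{1t}\le r\ \Rightarrow\ U_{1t}-m_t\le\omega_t(r),\qquad Y_{2t}\ge-r\ \Rightarrow\ -U_{2t}-m_t\le\omega_t(r). \tag{17}$$

*Step 2. The event.* We define a measure $\mathbb Q$ by running the same rule with modified arrivals. In every regular period, we lower the request probability of itinerary 1 by $H/\tau$ and raise that of itinerary 2 by $H/\tau$. Both original probabilities are at least $1/16$. Bounding relative entropy by the chi-square divergence in each period gives

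$$\mathrm{KL}(\mathbb Q\,\|\,\mathbb P)\le32H^2/\tau\le CB/\kappa.$$

Let $\xi_t$ be $Y_{t-1}-Y_t$ minus its conditional mean under $\mathbb Q$. Its components lie in $[-1,1]$. Let $\mathcal E$ be the event that

$$\Big\|\sum_{s>N}\xi_s\Big\|\le4\sqrt\tau\qquad\text{and}\qquad\Big\|\sum_{t'<s\le t}\xi_s\Big\|\le4\sqrt{t\ln\tau}\quad\text{for all }0\le t'<t\le\tau.$$

Chebyshev's inequality, Azuma's inequality and a union bound give $\mathbb Q(\mathcal E)\ge1-1/8-4\tau^{-2}\ge1/2$. The data processing inequality implies $\mathrm{KL}(\mathbb Q\,\|\,\mathbb P)\ge\mathbb Q(\mathcal E)\ln(1/\mathbb P(\mathcal E))-\ln2$. Hence $\mathbb P(\mathcal E)\ge\frac14\tau^{-C(1+b)/\kappa}$.

We claim that $L>\tau^{1/2-4\epsilon}$ on $\mathcal E$. For a contradiction, we fix a sample path in $\mathcal E$ with $L\le\tau^{1/2-4\epsilon}$. An irregular period contributes at least $1/(512\kappa)$ to $L$, so there are at most $512\kappa L$ such periods.

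*Step 3. A change of variables.* Let $k=\kappa\theta_0/\theta_1$ and $M=I+k\mathbf 1\mathbf 1^\top$, so that $Mf=f$ and $\|M^{-1}\|\le1$. In a regular period, $|U_{0t}-k(U_{1t}+U_{2t})|\le5\kappa/\tau$. For $t>N$, let $\bar U_t=(U_{1t},U_{2t})-m_tf$ if period $t$ is regular, and let $\bar U_t=0$ otherwise. Then

$$Y_{t-1}-Y_t=-M\bar U_t+(H/\tau-m_t)f+\xi_t+\chi_t,$$

where $\|\chi_t\|\le8\kappa/\tau$ in regular periods and $\|\chi_t\|\le1$ in the others. In particular, $\sum_{t>N}\|\chi_t\|\le J$.

Define $\zeta_t=M^{-1}Y_N+\sum_{N<s\le t}\bar U_s$. Then $\zeta_{t-1}=\zeta_t-\bar U_t$ and

$$M\zeta_t-Y_t=\sum_{N<s\le t}\big[(H/\tau-m_s)f+\xi_s+\chi_s\big]. \tag{18}$$

Since $Ht/\tau\le\sqrt{tB}$, there is an absolute constant $C_2\ge6$ such that

$$\|M\zeta_t-Y_t\|\le C_2\sqrt{tB/2}+J. \tag{19}$$

Let $Z_t=\min\{\zeta_{1t},-\zeta_{2t}\}$. We apply $M^{-1}$ to (18) at $t=\tau$. Using $Y_\tau=0$, $\sum_{t>N}m_t\le0$ and $H/\sqrt\tau\to\infty$, we obtain

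$$Z_\tau\ge H(1-N/\tau)-4\sqrt\tau-J\ge H/2.$$

*Step 4. The imbalance decays slowly.* Let $n=n_{l+1}\ge N$, and suppose that $Z_{n_l}\ge z$ with $0\le z\le H$. Set $r=z+C_2\sqrt{nB}+2J$. Since $n\ge\tau^{1/2+\epsilon}$, this value is in the range of Lemma 3. We show that, for $n<t\le n_l$ and $z'\le z$,

$$Z_t\ge z'\quad\Rightarrow\quad Z_{t-1}\ge z'-\omega_t(r).$$

In an irregular period, $\zeta$ does not change. Consider the first component in a regular period. If $\zeta_{1t}\ge z'+1$, then $\zeta_{1,t-1}\ge z'$, because $|U_{1t}-m_t|\le1/4$. Otherwise, $\zeta_{1t}+\zeta_{2t}<1$, so the first component of $M\zeta_t$ is at most $z+1+k\le z+J$. Then (19) gives $Y_{1t}\le r$, and (17) gives $\zeta_{1,t-1}\ge z'-\omega_t(r)$.

The second component is symmetric. If $-\zeta_{2t}\ge z'+1$, then $-\zeta_{2,t-1}\ge z'$. Otherwise, $\zeta_{1t}+\zeta_{2t}>-1$, so that $Y_{2t}\ge-r$, and (17) gives $-\zeta_{2,t-1}\ge z'-\omega_t(r)$.

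Iterating this implication and using (15), we get an absolute constant $C_1\ge1$ such that

$$Z_n\ge(1-C_1/\kappa)z-C_1\sqrt{nB/\kappa}-C_1J. \tag{20}$$

Let $\phi=1-C_1/\kappa=1-\epsilon/2$. Set $z_0=H/2$, and let $z_{l+1}$ be the right side of (20) with $z=z_l$ and $n=n_{l+1}$. All relevant indices satisfy $l\le\log_2\tau$ and $n_l\le2\tau/2^l$, and therefore $\phi^l\ge\tau^{-\epsilon}$. Since $\phi\ge0.9$, we have

$$\frac{z_l}{\phi^l}=\frac H2-C_1\sum_{s=1}^l\phi^{-s}\Big(\sqrt{n_sB/\kappa}+J\Big)\ge\frac H2-6C_1\sqrt{\tau B/\kappa}-C_1\tau^{1/2-2\epsilon}\log_2\tau\ge\frac H4.$$

Thus, $0\le z_l\le H$, and induction gives $Z_{n_l}\ge z_l$. In particular, $Z_N\ge\tau^{-\epsilon}H/4\ge\tau^{1/2-\epsilon}$.

*Step 5. The imbalance survives.* Since $Y_N=M\zeta_N$, we have $X_{1N}-X_{2N}=\zeta_{1N}-\zeta_{2N}\ge2\tau^{1/2-\epsilon}$. Under $\mathbb Q$, the conditional mean change of $X_{1t}-X_{2t}$ in period $t$ is at least $-|U_{1t}|-|U_{2t}|$. The Cauchy–Schwarz inequality gives

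$$\sum_{t\le N}(|U_{1t}|+|U_{2t}|)\le2\sqrt{NL}\le3\tau^{1/2-3\epsilon/2}.$$

On $\mathcal E$, the noise in the last $N$ periods contributes at most $C\sqrt{N\ln\tau}$. Both terms are $o(\tau^{1/2-\epsilon})$. Hence $L\ge X_{1,0}\ge\tau^{1/2-\epsilon}$, which is a contradiction.

The claim and (8) now give $z_{LP}-\Pi\ge\frac14\tau^{1/2-C(1+b)/\kappa}$. We take $C_0$ larger than this $C$. The exponent in the proposition is positive, and Proposition 2 gives $V_\tau(c)\ge z_{LP}-O(\ln\tau)$, so the result follows. □

**Proof of Proposition 4** Let $t_0=\ln^2\tau$, $\bar t=\max\{t,t_0\}$ and $\bar\kappa=2\kappa+1$. Define

$$\bar y_t=5\sqrt{\bar t\ln\tau},\qquad\gamma_t=\frac{9\bar y_t}{\bar t},\qquad\nu=\frac1\tau\sum_{t=1}^\tau\gamma_t,\qquad\rho_t=\frac t4+\bar\kappa\sum_{s=1}^t(\gamma_s-\nu).$$

Then $\rho_\tau=\tau/4$ and $\nu\le90\sqrt{\ln\tau/\tau}$, and $\gamma_t\le45/\sqrt{\ln\tau}$ for all $t$. Let $F_t(0)=0$, and let $F_t'(z)$ be the projection of $9z/\bar t$ onto $[0,1.9\gamma_t]$. In (13), take

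$$q_t=\rho_t-\bar y_t,\qquad K_t=500\ln\tau+t(\bar\kappa\nu^2/2-\nu/4).$$

Both $\rho_t-\rho_{t-1}$ and $p_t$ tend to $1/4$ uniformly as $\tau$ grows.

We have $\bar y_t-\bar y_{t-1}\le\gamma_t/9$, $\bar\kappa\ge3$ and $0\le h_t\le1.9\gamma_t$. Therefore,

$$p_t\ge\tfrac14-\bar\kappa\nu+0.95\,\bar\kappa\gamma_t\ge\tfrac14-\bar\kappa\nu+\bar\kappa h_t/2.$$

For $d=h_t-\nu$, this gives

$$d/4+\bar\kappa d^2/2=h_t\big(\tfrac14-\bar\kappa\nu+\bar\kappa h_t/2\big)+\bar\kappa\nu^2/2-\nu/4\le p_th_t+K_t-K_{t-1}.$$

Since $\sum_j\Phi_j(d_{jt})\le\bar\kappa(d_{1t}^2+d_{2t}^2)/2$, adding over the legs proves (14). Also, $F_1(x+\bar y_0)\le1.9\gamma_1(x+\bar y_0)\le x+500\ln\tau$ for $x\ge0$, so that $w^i_0\ge0$. The approximation is certified, and

$$W_\tau(c)\le z_{LP}+1000\ln\tau+\tau\bar\kappa\nu^2\le z_{LP}+C\kappa\ln\tau.$$

We apply Lemma 1 to the greedy rule. For $t>t^*$, both legs have seats and $|y_{it}|\le0.8\bar y_t$. The function $F_t$ is quadratic on $[0,1.9\bar y_t]$, and $X_{it}-q_{t-1}=y_{it}+\bar y_t+p_t$. Hence

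$$d_{it}=\gamma_t-\nu+9(y_{it}+p_t-1/2)/t.$$

The discounts tend to zero uniformly, so that $|U_{jt}-\kappa_jd_{jt}|\le1/\tau$. The bracket in (11) is therefore $9(I+\kappa\mathbf 1\mathbf 1^\top)y_t/t$ plus a vector of norm at most $C\kappa/t$. As $\|y_t\|/t\le4/\sqrt{\ln\tau}$, condition (12) holds. Finally, $\sum_j\psi_j(U_{jt})\le C\kappa(\gamma_t^2+\nu^2)+C/\tau^2$. Summing over $t$, Lemma 1 gives $\mathbb EL\le C\kappa\ln^2\tau$. □

**Proof of Proposition 5** Let $G=W_\tau(c)-\Pi+\mathbb EL+1$. By (8) and Proposition 2, $G\le2(W_\tau(c)-\Pi)+C\ln\tau$. It is thus enough to show that $G\ge\tau^{1-\beta/2}/C_\alpha$, and we may assume that $G\le\sqrt\tau$.

We run the decision rule twice independently and mark the second run with primes. Let $A_t=|(U_{1t}-U_{2t})-(U'_{1t}-U'_{2t})|$. We first show that

$$A_t^\beta\le C_\alpha\Big[e_t(X_t)+e_t(X'_t)+\sum_j\psi_j(U_{jt})+\sum_j\psi_j(U'_{jt})+1/\tau\Big]. \tag{21}$$

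If period $t$ is irregular in either run, this holds because $A_t\le1/2$. Suppose that it is regular in both, so that all local discounts have absolute value at most $1/8$.

By (10), the function $e_t(x)+\Phi_0(d_{0t}(x))$ is separable on $x\ge\mathbf 1$. Its sum over $X_t$ and $X_t'$ therefore equals its sum over $(X_{1t},X'_{2t})$ and $(X'_{1t},X_{2t})$. Using (3) at the last two states, we obtain

$$\Phi_0(d_{1t}+d'_{2t})+\Phi_0(d'_{1t}+d_{2t})\le e_t(X_t)+e_t(X'_t)+\Phi_0(d_{0t})+\Phi_0(d'_{0t}).$$

To bound the right side, let $u^*$ be the maximizer in (5) over the interval for itinerary 0. It is interior, so that $|\theta_0d_{0t}|=|u^*|^{\alpha-1}$. Hence $\Phi_0(d_{0t})\le|u^*|^\alpha\le C_\alpha[\psi_0(U_{0t})+1/\tau]$, and the same holds in the second run.

To bound the left side, take the point of $\mathcal U$ nearest to $\operatorname{sgn}(d)|d|^{\beta-1}/8$. This gives $\Phi_0(d)\ge|d|^\beta/16-2/\tau$ for $|d|\le1$. Since $A_t\le2|d_{1t}+d'_{2t}|+2|d'_{1t}+d_{2t}|+4/\tau$, inequality (21) follows.

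By (8), (9) and (21), $\mathbb E\sum_tA_t^\beta\le C_\alpha G$. Hölder's inequality then gives $\mathbb E\sum_tA_t\le C_\alpha\tau^{1/\alpha}G^{1/\beta}$.

Let $\xi_t$ now be the change in $X_{1t}-X_{2t}$ during period $t$ minus its conditional mean $U_{2t}-U_{1t}$. Let $S=\sum_t(\xi_t-\xi'_t)$. The legs start with equal capacities, so that $|S|\le L+L'+\sum_tA_t$.

In a regular period, the conditional variance of $\xi_t$ is at least $1/8-1/64$. The expected number of irregular periods is at most $C_\alpha G=o(\tau)$. Hence $\mathbb ES^2\ge\tau/C$, while Azuma's inequality gives $\mathbb ES^4\le C\tau^2$. Using Hölder's inequality once more, we obtain

$$\frac{\sqrt\tau}{C}\le\frac{(\mathbb ES^2)^{3/2}}{(\mathbb ES^4)^{1/2}}\le\mathbb E|S|\le2G+C_\alpha\tau^{1/\alpha}G^{1/\beta}.$$

Since $(1/2-1/\alpha)\beta=1-\beta/2<1/2$, this gives $G\ge\tau^{1-\beta/2}/C_\alpha$. □
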